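\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sn}[1]{\left\|#1\right\|_{\circ}}

\begin{document}

\title{\bf Sharp Consistency Thresholds and Rates for Maximal Mean Variance Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal mean variance (MMV) method of Chen, Wu, Yao and Zhang (2018) estimates discriminant directions from $n$ observations of $p$ predictors and a response with $R$ classes. Their consistency theorem requires $p=O(\log n/\log\log n)$ and $R=O(\sqrt n)$. We prove that the same estimator is consistent when $p+R=o(n)$, without balance or moment conditions, and that this growth condition is necessary for uniform consistency. Under smoothness conditions, its worst-case error has exact order $\sqrt{p/n}+R/n$. For equiprobable classes the threshold becomes $p(n+R)=o(n^2)$, so the classes may far outnumber the observations. In that case MMV with a small bandwidth attains the minimax rate $\sqrt{p/n}+\sqrt{pR}/n$. If the directions are $s$-sparse, a constrained version satisfies all these statements with $s\log(ep/s)$ in place of $p$, which covers $p\gg n$.
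\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Classification; Consistency; Many classes; Mean variance index; Minimax rate.

\noindent{\sl MSC2020 subject classifications}: Primary 62H30; secondary 62G20, 62C20.
\end{quote}

\section{Introduction}

Cui, Li and Zhong (2015) introduced the mean variance index to screen predictors in discriminant analysis. Chen, Wu, Yao and Zhang (2018) turned it into a dimension reduction method, MMV, by maximizing it over successive orthogonal projections. Their main consistency result (Theorem 4; we use the numbering of the arXiv version) assumes class probabilities of order $1/R$, with $R=O(n^\delta)$ for some $\delta\le1/2$, and
\[
p^{p/2}n^{-\alpha(1-\delta)}\to0,\qquad \alpha<1/2 .
\]
This forces $p=O(\log n/\log\log n)$. Their Theorem 6 gives a rate $\alpha_n$ for a local maximizer, assuming that the empirical gradient converges at this rate and that $p^{3/2}\alpha_n\to0$. For $\alpha_n=\sqrt{p/n}$ the last requirement is $p^4=o(n)$. They leave sparse versions to future work, and the journal version notes that there is no guarantee when $n$ is far below $p$.

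Sharper results are known for related problems. Sliced inverse regression is consistent exactly when $p/n\to0$ (Lin, Zhao and Liu, 2018), and the corresponding sparse minimax rate is known (Lin, Li, Huang and Liu, 2021). These results rest on the linearity condition. Closest in technique are Fan, Han, Li and Zhou (2020), who obtain the rate $\sqrt{p/n}$ for maximizers of second-order U-processes with bounded kernels. For fixed $R$, our rate is the one their work suggests. Their theorems do not cover the empirical MV index, which has order three and divides by random class counts that may be small. A two-term rate like the one we find for equiprobable classes occurs in shared subspace estimation (Niu, Su, Xu and Yang, 2024; Cai, Chakraborty and Kpotufe, 2026), where the tasks follow parametric models with prescribed sample sizes.

We determine how fast $p$ and $R$ may grow for MMV. Two quantities govern the answer. The effective sample size is $N$, the expected number of observations whose class has already appeared in the sample. The bias arises because the empirical index weights a class of size $n_r$ by $(n_r-1)_+$ instead of $n_r$. This bias has order $R/n$ in the worst case, and it vanishes for equiprobable classes. We prove upper and lower bounds for both effects. We also show that a degrees-of-freedom correction makes the bias negligible for up to a constant multiple of $n/\log n$ balanced classes.

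Our proofs separate smooth projections from a degenerate remainder, following Nolan and Pollard (1987), Sherman (1993) and Fan et al.\ (2020). They also average over disjoint pairs, following Hoeffding (1963). Pairs of observations with similar responses were used by Hsing and Carroll (1992) and Chatterjee (2021). Randomizing the class parameters in the lower bound parallels an argument of Niu et al.\ (2024). The main new step is a uniform expansion of the MV index at the scale $N$, valid for arbitrary class probabilities.

Section 2 defines the estimators, and Section 3 treats two classification models. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

\section{Method}

\subsection{Mean variance index}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,R\}$, where $n,p,R\ge2$. The law of $(X,Y)$ may change with $n$. Write $p_r=\PP(Y=r)>0$, let $P_r$ be the law of $X$ in class $r$, and put $P=\sum_rp_rP_r$. We assume throughout that $\beta^\T X$ has no atoms for $\beta\ne0$. Its distribution functions under $P_r$ and $P$ are $F_r(z;\beta)$ and $F(z;\beta)$, and we often suppress $\beta$. The index is
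\[
MV(\beta)=\sum_rp_r\int(F_r-F)^2\,dF=\frac16-\sum_rp_rm_r^0(\beta),\qquad m_r^0(\beta)=\int F_r(1-F_r)\,dF .
\]
The number $6MV(\beta)$ is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), with the label as the conditioning variable.

Fix a probability density $K$ with mean zero and finite variance, and let $\zeta$ have density $K(-\,\cdot)$. For a bandwidth $h\in[0,1]$ put $H(t)=\PP(h\zeta\le t)$. Let $I_r=\{i:Y_i=r\}$, $n_r=|I_r|$ and $\hat p_r=n_r/n$. Omitting empty classes, the empirical index is
\[
MV_n(\beta)=\frac1n\sum_{i}\sum_r\hat p_r\{\hat F_r(\beta^\T X_i)-\hat F(\beta^\T X_i)\}^2,
\]
where $\hat F_r(z)=n_r^{-1}\sum_{j\in I_r}H(z-\beta^\T X_j)$ and $\hat F=\sum_r\hat p_r\hat F_r$. For $h>0$ this is the criterion of Chen et al., and for $h=0$ it is that of Cui et al.

Put $\ell_\beta(x;x',x'')=\frac12\{H(\beta^\T(x-x'))-H(\beta^\T(x-x''))\}^2$ and
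\[
T_n=n^{-3}\sum_{i,j,l}\ell_\beta(X_i;X_j,X_l),\qquad S_r=n^{-2}\sum_i\sum_{j,l\in I_r}\ell_\beta(X_i;X_j,X_l).
\]
Between-class variance is total variance minus within-class variance. Hence
\begin{equation}\label{anova}
MV_n=T_n-W_n,\qquad W_n=\sum_{r:\,n_r\ge2}S_r/n_r .
\end{equation}
We also consider the corrected index $MV_n^c=T_n-\sum_{r:\,n_r\ge2}S_r/(n_r-1)$.

\subsection{The MMV estimator and its sparse version}

Fix $d\le p$, independent of $n$. For $k\le d$, the population direction $\beta_{0k}$ maximizes $MV$ over the unit vectors orthogonal to $\beta_{01},\dots,\beta_{0(k-1)}$. Choose $s\in\{1,\dots,p\}$ such that each $\beta_{0k}$ has at most $s$ nonzero coordinates, and put
\[
v=s\log(ep/s).
\]
Let $\cB_k$ be the set of unit vectors with at most $2^{k-1}s$ nonzero coordinates, and let $\cB=\cB_d$. The estimator $\hat\beta_k$ is any measurable maximizer of $MV_n$ over the vectors in $\cB_k$ orthogonal to $\hat\beta_1,\dots,\hat\beta_{k-1}$. The factor $2^{k-1}$ leaves room for these orthogonality constraints.

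The choice $s=p$ is always allowed. It gives $v=p$ and the original MMV estimator. Using $MV_n^c$ in place of $MV_n$ defines $\hat\beta_k^c$. Since $MV$ is even, we measure errors by $\dist(\beta,\beta')=\min\{\|\beta-\beta'\|,\|\beta+\beta'\|\}$.

\section{MMV in classification}

In the following two models, the index falls quadratically away from its maximizer, at a rate that does not depend on $p$ or $R$.

\subsection{Fisher's LDA}

Let the two class laws be $N(\mu,\Sigma)$ and $N(-\mu,\Sigma)$. Chen et al.\ showed that $\beta_{01}\propto\Sigma^{-1}\mu$.

\begin{proposition}\label{lda}
Suppose that $p_1$, $p_2$, $\|\mu\|$ and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. Then $MV(\beta_{01})-MV(\beta)\ge c\,\dist^2(\beta,\beta_{01})$ for all unit $\beta$, where $c>0$ depends only on $C_0$.
\end{proposition}

\subsection{An index model with many classes}

Let $\Phi$ be the standard normal distribution function, let $\psi=\Phi-\frac12$, and let $\varphi_p$ be the $N(0,I_p)$ density. For a unit vector $u$ and $\sigma\in\{-1,0,1\}$, let $P_{\sigma,u}$ have density
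\[
\varphi_p(x)\{1+\sigma\psi(u^\T x)\}.
\]
For $\sigma=\pm1$ this is an equal mixture of a normal and a skew-normal law. If $P_r=P_{\sigma_r,u}$ for all $r$, then $Y$ depends on $X$ only through $u^\T X$.

\begin{proposition}\label{index}
There are a smooth even function $J$ on $[-1,1]$ and an absolute constant $c>0$, with $J'(a)\ge ca$ on $[0,1]$, such that the following holds. If $P_r=P_{\sigma_r,u}$ with $\sigma_r=\pm1$, and $\bar\sigma=\sum_rp_r\sigma_r$, then for all unit $\beta$,
\[
MV(\beta)=(1-\bar\sigma^2)J(\beta^\T u),\qquad J(1)-J(\beta^\T u)\ge\tfrac c4\,\dist^2(\beta,u).
\]
\end{proposition}

\section{Consistency and convergence rates}

Put $\xi_r=(n_r-1)_+$ and define
\[
N=\sum_r\E\xi_r,\qquad w_r=\E\xi_r/N,\qquad \Delta=\sum_r|w_r-p_r| .
\]
Lemma \ref{counts} shows that, with absolute constants,
\begin{equation}\label{facts}
\frac{cn^2}{n+R}\le N\le n,\qquad \frac{n-N}{N}\le\frac{CR}{n},\qquad \Delta\le2\min\Big(1,\frac Rn\Big).
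\end{equation}
For equiprobable classes, $N\asymp n^2/(n+R)$ and $\Delta=0$. The rescaled index
\[
Q_n=\frac16+\frac nN\Big(MV_n-\frac16\Big)
\]
has the same maximizers as $MV_n$. The effect of smoothing is measured by
\[
\omega(h)=\int\sup_{\beta\in\cB,\,z\in\mathbb R}\PP(|\beta^\T X-z|\le h|t|)\,K(t)\,dt .
\]

Consistency uses only the first of the following conditions. The rates use the other three, with a constant $L$ free of $n$. In (1) and (2), $k\le d$ and $\beta$ is any unit vector orthogonal to $\beta_{01},\dots,\beta_{0(k-1)}$.

\medskip
(1) For each $\epsilon>0$ there is $\eta>0$, free of $n$, such that $\dist(\beta,\beta_{0k})\ge\epsilon$ implies $MV(\beta_{0k})-MV(\beta)\ge\eta$. If $d\ge2$, then $MV$ has a modulus of continuity on the unit sphere that is free of $n$.

(2) $MV(\beta_{0k})-MV(\beta)\ge L^{-1}\dist^2(\beta,\beta_{0k})$.

(3) Each $F_r(z;\beta)$ is three times continuously differentiable in $(z,\beta)$ on $\mathbb R\times\{1/2<\|\beta\|<2\}$. Its derivatives of orders one to three have operator norm at most $L$.

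(4) For all $r$ and all unit $u$, we have $\E\{(u^\T X)^2\mid Y=r\}\le L^2$. If $s<p$, we also have $\E[\exp\{(u^\T X)^2/L^2\}\mid Y=r]\le2$.
\medskip

For a fixed law, compactness shows that Condition (1) just says that the directions are unique up to sign. It also shows that $\omega(h)\to0$ as $h\to0$. For a changing law we require these properties uniformly in $n$. We always have $\omega(0)=0$, and $\omega(h)=O(h)$ if the projections have uniformly bounded densities.

Conditions (2)--(4) concern the population only. With $d=1$, they hold in Proposition \ref{lda}, and in Proposition \ref{index} when $|\bar\sigma|$ is bounded away from one; see Section \ref{sec:props}. Below, $c$ and $C$ denote positive constants that depend only on $d$, $K$ and, where it is assumed, $L$.

\begin{theorem}[Consistency]\label{t1}
For every law of $(X,Y)$ with $v\le N$,
\begin{equation}\label{ulln}
\E\sup_{\beta\in\cB}|Q_n(\beta)-MV(\beta)|\le C\big\{\sqrt{v/N}+\Delta+(1+R/n)\,\omega(h)\big\}.
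\end{equation}
Suppose that Condition (1) holds and $(1+R/n)\omega(h)\to0$. Then $\max_{k\le d}\dist(\hat\beta_k,\beta_{0k})\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(a)] the class probabilities are arbitrary and $v+R=o(n)$;
\item[(b)] the classes are equiprobable and $v(n+R)=o(n^2)$.
\end{enumerate}
\end{theorem}

Chen et al.\ assume identification only in a ball around $\beta_{0k}$, and they obtain a consistent local maximizer. Our proof also gives this version. If Condition (1) holds within a fixed radius $\kappa_0$ of $\beta_{0k}$, restrict the $k$th search to radius $\kappa_0/2$.

\begin{theorem}[Convergence rate]\label{t2}
Under Conditions (2)--(4), for all $n\ge2$ and $t>0$,
\[
\PP\Big\{\max_{k\le d}\dist(\hat\beta_k,\beta_{0k})>t\alpha_n\Big\}\le Ct^{-1/2},\qquad \alpha_n=\sqrt{\frac vN}+\Delta+h^2+\frac{hR}n .
\]
The same inequality holds for $\hat\beta^c_k$ with $\alpha_n^c=\sqrt{v/n}+h^2+\sum_rp_r(1-p_r)^{n-1}$ in place of $\alpha_n$.
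\end{theorem}

Given $p$, $s$ and $R$, let $\cP(L)$ be the set of laws that satisfy Conditions (2)--(4) with $d=1$ and have an $s$-sparse $\beta_{01}$. The next theorem shows that no estimator avoids the term $\sqrt{v/N}$, and that the bias of MMV does occur.

\begin{theorem}[Lower bounds]\label{t3}
There are absolute constants $L_0$ and $c>0$ such that the following hold for $2\le s\le p$.
\begin{enumerate}
\item[(a)] Fix any class probabilities with $\max_rp_r\le2/3$. For every unit-vector estimator $\tilde\beta$, some law in $\cP(L_0)$ with these class probabilities satisfies
\[
\PP\big\{\dist(\tilde\beta,\beta_{01})\ge c\min(1,\sqrt{v/N})\big\}\ge1/12 .
\]
\item[(b)] Let $R\ge6$ and $\tau=\min(1,R/n)$. Some law in $\cP(L_0)$ with $3/(4R)\le p_r\le2/R$ for all $r$ satisfies
\[
\PP\{\dist(\hat\beta_1,\beta_{01})\le c\tau\}\le C\big(\sqrt{v/N}+h^2+hR/n\big)/\tau .
\]
\end{enumerate}
\end{theorem}

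An estimator is uniformly consistent over a set of laws if its error tends to zero in probability uniformly over that set. Its worst-case error has exact order $a_n$ if the error is uniformly $O_p(a_n)$ and, for all large $n$, exceeds $ca_n$ with probability at least $c$ under some law in the set.

\begin{corollary}[Sharp thresholds]\label{cor}
Let $2\le s\le p$, $L\ge L_0$ and $h(1+R/n)\to0$.
\begin{enumerate}
\item[(a)] The estimator $\hat\beta_1$ is uniformly consistent over $\cP(L)$ if and only if $v+R=o(n)$. If $v+R\le n$ and $nh^4=O(1)$, its worst-case error has exact order $\sqrt{v/n}+R/n$.
\item[(b)] Over the laws in $\cP(L)$ with equiprobable classes, $\hat\beta_1$ is uniformly consistent if $v(n+R)=o(n^2)$, and otherwise no estimator is. If $h\le(n+R)^{-1/2}$, it attains the minimax rate $\min\{1,\sqrt{v/n}+\sqrt{vR}/n\}$.
\item[(c)] Fix $c_1\in(0,1]$, and suppose that $R\le c_1n/\log n$ and $nh^4=O(1)$. Over the laws in $\cP(L)$ with $\min_rp_r\ge c_1/R$, the estimator $\hat\beta_1^c$ attains the minimax rate $\min\{1,\sqrt{v/n}\}$.
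\end{enumerate}
\end{corollary}

For example, consider the model of Proposition \ref{lda} with $\Sigma^{-1}\mu$ being $s$-sparse, and keep the bandwidth condition $nh^4\to0$ of Chen et al. Sparse MMV then estimates Fisher's direction at the rate $\sqrt{s\log(ep/s)/n}$, with no sparsity assumption on $\Sigma$ or $\Sigma^{-1}$.

\section{Conclusion}

The original MMV estimator is uniformly consistent exactly when $p+R=o(n)$, and for equiprobable classes exactly when $p(n+R)=o(n^2)$. Sparsity replaces $p$ by $s\log(ep/s)$. These results concern exact maximizers and the estimation of a fixed number of population MMV directions. They do not address the cost of optimization, or whether those directions span the central subspace. We have not determined the minimax rate for unequal classes when $R$ is much larger than $n/\log n$.

\section{Appendix}

\subsection{Proofs of Propositions \ref{lda} and \ref{index}}\label{sec:props}

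\begin{proof}[Proof of Proposition \ref{lda}]
Put $\theta=\beta^\T\mu/(\beta^\T\Sigma\beta)^{1/2}$ and $\theta_0=(\mu^\T\Sigma^{-1}\mu)^{1/2}$. As computed by Chen et al., $MV(\beta)=p_1p_2G(|\theta|)$, where $G(\theta)=\int\{\Phi(t+2\theta)-\Phi(t)\}^2d\Phi(t)$. The derivative $G'$ is continuous and positive on $(0,\infty)$, and $\theta_0$ lies in a compact subset of $(0,\infty)$. Therefore $G(\theta_0)-G(|\theta|)\ge c(\theta_0-|\theta|)$.

Let $U(\beta)=\Sigma^{1/2}\beta/\|\Sigma^{1/2}\beta\|$. Then $\theta_0-|\theta|=\theta_0\dist^2(U(\beta),U(\beta_{01}))/2$. The map $U$ is odd and bi-Lipschitz on the sphere, with constants depending only on $C_0$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{index}]
Put $a=\beta^\T u/\|\beta\|$ and $y=z/\|\beta\|$. Under $P_{\sigma,u}$, the variable $\beta^\T X/\|\beta\|$ has density $\varphi_1(y)\{1+\sigma\psi(ay/\sqrt{2-a^2})\}$. Differentiating its distribution function in $a$ gives
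\begin{equation}\label{cdf}
P_{\sigma,u}(\beta^\T X\le z)=\Phi(y)-\sigma\Psi(a,y),\qquad \Psi(a,y)=\int_0^a\frac{e^{-y^2/(2-t^2)}}{2\pi\sqrt{2-t^2}}\,dt .
\end{equation}
Define $J(a)=\int\Psi(a,y)^2d\Phi(y)$, which is smooth and even. The integrand in \eqref{cdf} is at least $e^{-y^2}/(2\pi\sqrt2)$, so $J'(a)\ge ca$ on $[0,1]$. Thus $J(1)-J(a)\ge c(1-|a|)/2$, and $1-|a|=\dist^2(\beta,u)/2$ for unit $\beta$.

Finally, $\sum_rp_r(F_r-F)^2=(1-\bar\sigma^2)\Psi^2$ and $dF=d\Phi-\bar\sigma\,\partial_y\Psi\,dy$. The function $\Psi^2\partial_y\Psi$ is odd in $y$, which gives the formula for $MV$.
\end{proof}

In both models, every derivative of $F_r$ of order one to three is bounded by a polynomial times a Gaussian function of the standardized argument. The coefficients do not depend on $p$, so Condition (3) holds. Condition (4) is immediate for the normal model. It holds for $P_{\sigma,u}$ because the density is at most $3\varphi_p/2$.

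\subsection{Proof of Theorem \ref{t1}}

The lemmas in this subsection serve all three theorems. We prove them in two settings at once, each with a seminorm for functions $f$ of $\beta$.
\begin{itemize}
\item In the \emph{global setting}, none of Conditions (1)--(4) is assumed, $\kappa=1$, and $\sn f=\sup_\cB|f|$.
\item In the \emph{local setting}, Conditions (3) and (4) hold, a centre $b\in\cB$ and a radius $\kappa>0$ are fixed, and $\sn f=\sup\{|f(\beta)-f(b)|:\beta\in\cB,\ \|\beta-b\|\le\kappa\}$.
\end{itemize}
In both, $\sn f\le2\sup_\cB|f|$. We write $\mu f=\int f\,d\mu$, $\delta_x$ for a point mass, $P_n=n^{-1}\sum_i\delta_{X_i}$, and $\mu^2=\mu\otimes\mu$. The variables $\varepsilon_i,\varepsilon_j'$ are independent random signs.

Call a family $\{f_\beta:\beta\in\cB\}$ \emph{regular} if
\[
f_\beta(u)=\int\I\{\beta^\T V_\theta(u)\ge c_\theta\}\,\I\{\beta^\T V'_\theta(u)\ge c'_\theta\}\,\mu(d\theta),
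\]
where $V,V',c,c'$ and the signed measure $\mu$ do not depend on $\beta$, and $\mu$ has total variation at most $2$. Let $\zeta'$ be an independent copy of $\zeta$. Since $H(t)H(t')=\PP(h\zeta\le t,h\zeta'\le t')$, expanding the square shows that $\ell_\beta$ is regular. Regularity is preserved by convex combinations and by integrating out arguments against probability measures.

For a regular family, fixed points $u_i,u_{ij}$, a fixed vector $a$, and index sets of size at most $n$ in the double sum,
\begin{equation}\label{rad}
\E\sup_\cB\Big|\sum_i\varepsilon_ia_if_\beta(u_i)\Big|\le C\sqrt v\,\|a\|,\qquad
\E\sup_\cB\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'f_\beta(u_{ij})\Big|\le Cvn .
\end{equation}
To prove this it suffices to fix $\theta$. Put $s'=\min(p,2^{d-1}s)$. By Sauer's lemma, half-spaces with normal in $\cB$ cut out at most $\binom p{s'}\{em/(s'+1)\}^{s'+1}$ subsets of $m>s'$ points. Their VC dimension is therefore at most $Cv$. Their indicators, and products of two such indicators, consequently have covering numbers at most $(C/\epsilon)^{Cv}$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4).

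A linear form in signs has $\psi_2$ Orlicz norm at most $C$ times the Euclidean norm of its coefficients. A bilinear form satisfies the same bound in the $\psi_1$ norm (de la Pe\~na and Gin\'e, 1999, Section 3.2). Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) now bounds the two expectations by
\[
C\|a\|\int_0^1\{v\log(C/\epsilon)\}^{1/2}d\epsilon\qquad\text{and}\qquad Cn\int_0^1v\log(C/\epsilon)\,d\epsilon,
\]
respectively. This proves \eqref{rad}.

In the local setting we use families $f_\beta(x_1,x_2)=\phi(\beta^\T x_1,\beta^\T x_2,\beta)$, possibly with fewer $x$ arguments. Let $\|f\|_*=\|\phi\|_*$ be the supremum norm of $\phi$ plus its Lipschitz constant. Here $\beta$ ranges over the unit sphere, and the metric is $\|z-z'\|_1+\|\beta-\beta'\|$. This norm is submultiplicative and invariant under shifts of $z$. By Condition (4), integrating out one $x$ argument against a mixture of the $P_r$ multiplies it by at most $1+L$.

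\begin{lemma}\label{linear}
Let the $U_i$ be independent, each consisting of one or two independent vectors $U_{ij}$ whose laws are mixtures of the $P_r$. Suppose that $f$ is regular in the global setting, or that $\|f\|_*\le1$ in the local setting. Then each of
\[
\sum_i\varepsilon_ia_if_\beta(U_i),\qquad \sum_ia_i\{f_\beta(U_i)-\E f_\beta(U_i)\},\qquad \sum_i\varepsilon_ia_i\E f_\beta(U_i)
\]
has expected seminorm at most $C\kappa\sqrt v\,\|a\|$.
\end{lemma}

\begin{proof}
The second and third bounds follow from the first by symmetrization and Jensen's inequality. The global case of the first is \eqref{rad}.

In the local case, replace the signs by standard normal variables, at the cost of a constant. Given the $U_i$, the resulting Gaussian process has increment variances no larger than those of $\sqrt3\,\beta^\T V$, where
\[
V=\sum_{i,j}a_i\gamma_{ij}U_{ij}+\|a\|\,\Gamma
\]
and the $\gamma_{ij}\sim N(0,1)$ and $\Gamma\sim N(0,I_p)$ are independent. By the Sudakov--Fernique inequality, smaller increment variances give a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Hence the expected seminorm is at most $C\kappa\,\E\max_{|S|\le2s'}\|V_S\|$, where $S$ ranges over sets of coordinates.

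If $s=p$, use $\E\|V\|^2\le Cp\|a\|^2$. If $s<p$, condition on the $|\gamma_{ij}|$. Each unit projection of $V$ is then centred and sub-Gaussian, with variance proxy $C(\sum a_i^2\gamma_{ij}^2+\|a\|^2)$. A union of $1/2$-nets of the coordinate spheres has at most $e^{Cv}$ points. The sub-Gaussian maximal inequality completes the proof.
\end{proof}

\begin{lemma}\label{degenerate}
Let $X_1,\dots,X_n$ be independent with laws $\mu_i$. Let $\mathcal M$ be a collection of disjoint ordered pairs of distinct indices, or a collection of distinct single indices. For $e\in\mathcal M$ let $\mu_e$ be the law of $X_e=(X_j)_{j\in e}$. For every regular family,
\[
\E\sup_\cB\Big|\sum_{e\in\mathcal M}\sum_{i=1}^n(\delta_{X_i}-\mu_i)\otimes(\delta_{X_e}-\mu_e)f_\beta\Big|\le Cvn .
\]
\end{lemma}

\begin{proof}
There are at most $n$ terms with $i\in e$, and each is bounded. For the others we use the standard decoupling by random selection. Partition the indices into the members of $\mathcal M$ and the remaining singletons. Colour these blocks red or blue by independent fair coins. The sum over $i\notin e$ is four times the average, over colourings, of the sum restricted to red $e$ and blue $i$.

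For a fixed colouring, the red $X_e$ and the blue $X_i$ are mutually independent. Symmetrize first in $i$ and then in $e$, and apply the second bound in \eqref{rad}.
\end{proof}

We next compute the projections of $\ell_\beta$. Let $\zeta^*=\max(\zeta,\zeta')$ and $F_{r,h}(z)=\E F_r(z-h\zeta)$. Writing $z,z',z''$ for the projections of $x,x',x''$ on $\beta$, we have
\begin{align*}
g_r(x)&:=P_r^2\ell_\beta(x;\cdot,\cdot)=\E F_r(z-h\zeta^*)-F_{r,h}(z)^2,\\
D_r(x',x'')&:=P_r\ell_\beta(\cdot\,;x',x'')\\
&\phantom{:}=\E\big[F_r(\max\{z'+h\zeta,z''+h\zeta'\})-\tfrac12F_r(z'+h\zeta^*)-\tfrac12F_r(z''+h\zeta^*)\big].
\end{align*}
Define $F_h$, $g$ and $D$ in the same way from $P$, and put
\[
m_{tr}=P_tg_r,\qquad m_r=Pg_r=P_r^2D,\qquad T=Pg,\qquad q(x)=g(x)+2PD(x,\cdot).
\]
Then $Pq=3T$, and $m_r=m_r^0$ when $h=0$. Also put
\[
MV_h:=T-\sum_rp_rm_r=\sum_rp_r\int(F_{r,h}-F_h)^2dF .
\]

\begin{lemma}\label{smooth}
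The functions $m_r-m_r^0$, $q-\frac12$, $T-\frac16$ and $MV_h-MV$ are bounded in absolute value by $C\omega(h)$ for $\beta\in\cB$. Under Conditions (3) and (4), the norms $\|\cdot\|_*$ of $g_r$, $D_r$, $D$, $m_{tr}$, $m_r$ and $m_r^0$ are at most $C$, and
\[
\|m_r-m_r^0\|_*+\|q-\tfrac12\|_*+\|T-\tfrac16\|_*\le Ch,\qquad \|MV_h-MV\|_*\le Ch^2 .
\]
Under the same conditions, the gradient and Hessian of $MV$ have norm at most $C$ near the unit sphere.
\end{lemma}

\begin{proof}
Continuity of $F$ gives $\int F(\max\{z,u\})\,dF(u)=\{1+F(z)^2\}/2$. Thus, when $h=0$,
\[
q=F-F^2+(1+F^2)-F-\tfrac12=\tfrac12,\qquad T=\tfrac16 .
\]
Next, $|H(t)-\I\{t\ge0\}|\le\PP(|t|\le h|\zeta|)$. So $\ell_\beta$ differs from its value at $h=0$ by at most
\[
\PP(|z-z'|\le h|\zeta|)+\PP(|z-z''|\le h|\zeta|).
\]
In $m_r$, $q$ and $T$, at least one variable in each difference is integrated against $P$. This proves the first assertion.

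Now assume Conditions (3) and (4). The bounds by $C$ follow from the formulas for $g_r$ and $D_r$. Taylor's formula gives
\[
\|F_r(\cdot+a)-F_r\|_*\le C|a|,\qquad \|F_r(\cdot+a)-F_r-a\,\partial_zF_r\|_*\le Ca^2,
\]
and the same holds for $F$. Since $\E\zeta=0$, we obtain $\|F_{r,h}-F_r\|_*\le Ch^2$, and hence the bound for $MV_h-MV$.

The first Taylor bound shows that $g_r$, $g$, and the last two terms of $PD(x,\cdot)$ are within $Ch$ of their values at $h=0$ in the norm $\|\cdot\|_*$. For the remaining term put $\chi=F(\cdot+a')-F$. Then
\[
\int F(\max\{z+a,u+a'\})\,dF(u)=\int\chi(\max\{z+a-a',u\})\,dF(u)+\frac{1+F(z+a-a')^2}2 .
\]
This is within $C(|a|+|a'|)$ of its value at $a=a'=0$ in the same norm. Take $(a,a')=(h\zeta,h\zeta')$ and average. The bounds for $q$, $T=Pq/3$ and $m_r=Pg_r$ follow.

Finally, differentiate $m_r^0(\beta)=\E[\{F_r(1-F_r)\}(\beta^\T X;\beta)]$ twice under the expectation. In a unit direction $u$, both derivatives are bounded by $C\,\E\{1+(u^\T X)^2\}\le C$.
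\end{proof}

\begin{lemma}\label{counts}
The bounds \eqref{facts} hold, and $N\asymp n^2/(n+R)$ for equiprobable classes. Put $V_r=\sn{\sum_t(\hat p_t-p_t)m_{tr}}$. In both settings,
\begin{gather}
\E\sn{\sum_r(\xi_r-\E\xi_r)m_r}\le C\kappa\sqrt{vN},\label{c1}\\
\E(n_rV_r)\le C\kappa\,np_r\sqrt{v/n},\qquad \E(\xi_rV_r)\le C\kappa\,\E\xi_r\sqrt{v/n}.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\lambda_r=np_r$. Counting the observations that repeat an earlier label gives
\begin{equation}\label{exi}
\E\xi_r=p_r\sum_{j=0}^{n-1}\{1-(1-p_r)^j\}\asymp\min(\lambda_r,\lambda_r^2)\asymp\frac{\lambda_r^2}{1+\lambda_r}.
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_r\lambda_r^2/(1+\lambda_r)\ge n^2/(n+R)$, with equality for equiprobable classes. The difference $n-N$ is the expected number of occupied classes, so it is at most $\min(n,R)$. Since $p_r\ge w_rN/n$, we also have $\Delta=2\sum_r(w_r-p_r)_+\le2(n-N)/n$. These facts give \eqref{facts}.

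For \eqref{c1}, extend the labels to an infinite sequence. Let $n'$ be an independent Poisson variable with mean $n$, and compute $\xi_r'$ from the first $n'$ labels. The $\xi_r'$ are independent. The map $j\mapsto(j-1)_+$ is $1$-Lipschitz, and its square is at most $j(j-1)$ on the nonnegative integers. Hence $\mathrm{Var}(\xi_r')\le\min(\lambda_r,\lambda_r^2)$. Symmetrization and the third bound of Lemma \ref{linear}, with $m_r=P_r^2D$, give
\[
\E\sn{\sum_r(\xi_r'-\E\xi_r')m_r}\le C\kappa\sqrt v\Big\{\sum_r\mathrm{Var}(\xi_r')\Big\}^{1/2}\le C\kappa\sqrt{vN}.
\]
To return to $\xi_r$, let $\pi(j)=\sum_rp_r\{1-(1-p_r)^j\}$. This function is increasing and concave, with $\pi(0)=0$. Therefore $N=\sum_{j<n}\pi(j)\ge(n-1)\pi(n)/2$, and $\pi(j)\le\pi(n)\max(1,j/n)$. Given $n'$, the differences $\xi_r'-\xi_r$ all have the same sign. It follows that
\[
\E\sum_r|\xi_r'-\xi_r|\le\pi(n)\,\E\{|n'-n|(1+n'/n)\}\le CN/\sqrt n\le C\sqrt N .
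\]
Since $\sn{m_r}\le C\kappa$, this proves \eqref{c1}.

For \eqref{c2}, note that $\sum_t(\hat p_t-p_t)m_{tr}$ is the conditional mean of $(P_n-P)g_r$ given the labels. Lemma \ref{linear} thus gives $\E V_r\le C\kappa\sqrt{v/n}$. Changing one label changes $V_r$ by at most $C\kappa/n$. So the same bound holds conditionally on $Y_1=r$, and conditionally on $Y_1=Y_2=r$. By exchangeability,
\[
\E(n_rV_r)\le C\kappa\lambda_r\sqrt{v/n},\qquad \E\{n_r(n_r-1)V_r\}\le C\kappa\lambda_r^2\sqrt{v/n}.
\]
Now use $\xi_r\le\min\{n_r,n_r(n_r-1)\}$ and \eqref{exi}.
\end{proof}

The next lemma shows that $Q_n$ estimates the reweighted index $MV_w=\frac16-\sum_rw_rm_r^0$. In both settings,
\begin{equation}\label{weights}
\sn{MV_w-MV}\le C\kappa\Delta .
\end{equation}

\begin{lemma}\label{expansion}
Let $v\le n$. Put $a_n=(1+R/n)\omega(h)$ in the global setting and $a_n=h^2+hR/n$ in the local setting. Then
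\begin{equation}\label{main}
\E\sn{Q_n-MV_w}\le C\big\{\kappa(\sqrt{v/N}+a_n)+v/N\big\}.
\end{equation}
In the local setting, we also have $\E\sn{MV_n^c-MV}\le C(\kappa\alpha_n^c+v/n)$.
\end{lemma}

\begin{proof}
{\bf Part 1: the within-class term.} Condition on the labels, and put $\bar P=\sum_t\hat p_tP_t$ and $\hat N=\sum_r\xi_r$. Order each class uniformly at random and join consecutive members. Class $r$ contributes $\xi_r$ pairs, each uniform over the ordered pairs of distinct members of that class. Taking alternate pairs splits the whole collection into two collections of disjoint pairs. Let $\E_o$ denote the average over the orderings. Since $\ell_\beta(x;x',x')=0$,
\[
nW_n=\E_o\sum_e(P_n\otimes\delta_{X_e})\ell_\beta .
\]
For a pair from class $r$, substitute $P_n=\bar P+(P_n-\bar P)$ and $\delta_{X_e}=P_r^2+(\delta_{X_e}-P_r^2)$. With $r(e)$ the class of $e$, this gives $nW_n=A_1+A_2+A_3+A_4$, where
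\begin{align*}
A_1&=\sum_r\xi_r\sum_t\hat p_tm_{tr},&
A_3&=\E_o\sum_e(\delta_{X_e}-P_{r(e)}^2)\Big(\sum_t\hat p_tD_t\Big),\\
A_2&=(P_n-\bar P)\Big(\sum_r\xi_rg_r\Big),&
A_4&=\E_o\sum_e(P_n-\bar P)\otimes(\delta_{X_e}-P_{r(e)}^2)\ell_\beta .
\end{align*}
Given the labels, the $X_i$ are independent and $P_n-\bar P=n^{-1}\sum_i(\delta_{X_i}-P_{Y_i})$. Lemma \ref{linear} bounds the conditional expected seminorm of $A_2$ by $C\kappa\hat N\sqrt{v/n}$. Applied to each collection of disjoint pairs, Lemmas \ref{linear} and \ref{degenerate} bound those of $A_3$ and $A_4$ by $C\kappa(v\hat N)^{1/2}$ and $Cv$. Moreover,
\[
\sn{A_1-N\sum_rw_rm_r}\le\sum_r\xi_rV_r+\sn{\sum_r(\xi_r-\E\xi_r)m_r}.
\]
Using Lemma \ref{counts} and $\E\hat N=N\le n$, we obtain
\begin{equation}\label{within}
\E\sn{nW_n-N\sum_rw_rm_r}\le C(\kappa\sqrt{vN}+v).
\end{equation}

{\bf Part 2: the total term.} Here we do not condition on the labels. Write $T_n=P_n^2D+(P_n-P)\otimes P_n^2\,\ell_\beta$. Join consecutive members of a random ordering of the whole sample. Then
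\begin{align*}
(P_n-P)\otimes P_n^2\,\ell_\beta&=\frac{n-1}n(P_n-P)g+\frac1n\E_o\sum_e(P_n-P)\otimes(\delta_{X_e}-P^2)\ell_\beta,\\
P_n^2D&=T+2\{(P_n-P)\otimes P\}D+(P_n-P)^2D .
\end{align*}
Lemma \ref{degenerate} applies to the last term of each line. Therefore
\[
\E\sup_\cB|T_n-T-(P_n-P)(q-\tfrac12)|\le Cv/n .
\]
By Lemmas \ref{linear} and \ref{smooth},
\begin{equation}\label{total}
\E\sn{T_n-T}\le Cv/n+
\begin{cases}C\omega(h)&\text{in the global setting},\\ C\kappa h\sqrt{v/n}&\text{in the local setting}.\end{cases}
\end{equation}

{\bf Part 3: combining the terms.} From \eqref{anova} and the definitions,
\begin{align*}
Q_n-MV_w={}&\frac nN(T_n-T)-\frac1N\Big(nW_n-N\sum_rw_rm_r\Big)\\
&+\frac{n-N}N\Big(T-\frac16\Big)+(MV_h-MV)+\sum_r(p_r-w_r)(m_r-m_r^0).
\end{align*}
By \eqref{facts} and Lemma \ref{smooth}, the second line has seminorm at most $C\kappa a_n$. For the first line use \eqref{within}, \eqref{total} and $n/N\le C(1+R/n)$. In the local setting we also use $(1+R/n)h\sqrt{v/n}\le\sqrt{v/N}+hR/n$. This proves \eqref{main}.

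{\bf Part 4: the corrected index.} In Part 1, close each path into a cycle. A class with $n_r\ge2$ now contributes $n_r$ pairs, which produces the divisor $n_r-1$ in $MV_n^c$. The pairs split into three collections of disjoint pairs. The bounds for $A_2$, $A_3$ and $A_4$ therefore hold with $n$ in place of $\hat N$. The first term satisfies
\[
\frac{A_1}n-\sum_rp_rm_r=\sum_r\hat p_r\sum_t(\hat p_t-p_t)m_{tr}+\sum_r(\hat p_r-p_r)m_r-\frac1n\sum_{r:\,n_r=1}\sum_t\hat p_tm_{tr}.
\]
The first sum on the right has expected seminorm at most $C\kappa\sqrt{v/n}$, by \eqref{c2}. The second is a centred average of the $m_{Y_i}$, so it obeys the same bound by symmetrization and Lemma \ref{linear}. The third contributes at most $C\kappa\sum_rp_r(1-p_r)^{n-1}$. Combining these bounds with \eqref{total} and $\|MV_h-MV\|_*\le Ch^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
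Inequality \eqref{ulln} follows from \eqref{weights} and \eqref{main} in the global setting. By \eqref{facts}, its right side tends to zero in cases (a) and (b). Thus $E_n:=Q_n-MV$ satisfies $\sup_\cB|E_n|=o_p(1)$.

Fix $k$ and put $\epsilon=\max_{j<k}\dist(\hat\beta_j,\beta_{0j})$, with $\epsilon=0$ for $k=1$. Choose the signs of the $\beta_{0j}$, $j<k$, so that $\|\hat\beta_j-\beta_{0j}\|\le\epsilon$. Suppose that $\epsilon\le1/(2\sqrt d)$. Project $\beta_{0k}$ onto the orthogonal complement of $\hat\beta_1,\dots,\hat\beta_{k-1}$, and normalize the result to obtain $\bar\beta$. Choose the sign of $\beta_{0k}$ so that $\bar\beta^\T\hat\beta_k\ge0$.

Since $|\hat\beta_j^\T\beta_{0k}|\le\epsilon$, we have $\|\bar\beta-\beta_{0k}\|\le C\epsilon$. The support of $\bar\beta$ has size at most $s+\sum_{j<k}2^{j-1}s=2^{k-1}s$. Hence $\bar\beta$ is feasible in the $k$th empirical problem.

There is an orthogonal matrix $O$ with $\|O-I_p\|\le C\epsilon$ that maps $(\beta_{01},\dots,\beta_{0k})$ to $(\hat\beta_1,\dots,\hat\beta_{k-1},\bar\beta)$. To construct it, match the vectors one at a time by plane rotations. Each rotation fixes the vectors already matched, and its distance from the identity equals the distance between the two vectors it matches.

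Put $\gamma=O^\T\hat\beta_k$. This vector is feasible in the $k$th population problem, and
\begin{equation}\label{x}
x:=\|\hat\beta_k-\bar\beta\|=\|\gamma-\beta_{0k}\|=\dist(\gamma,\beta_{0k}),\qquad \|\hat\beta_k-\beta_{0k}\|\le x+C\epsilon .
\end{equation}
Since $Q_n(\hat\beta_k)\ge Q_n(\bar\beta)$,
\begin{equation}\label{basic}
MV(O\beta_{0k})-MV(O\gamma)\le E_n(\hat\beta_k)-E_n(\bar\beta).
\end{equation}

We now use induction on $k$. If $\epsilon=o_p(1)$, the left side of \eqref{basic} equals $MV(\beta_{0k})-MV(\gamma)+o_p(1)$. For $k=1$ this holds because $O=I_p$, and for $k\ge2$ it follows from the continuity in Condition (1). The right side is $o_p(1)$. Condition (1) then gives $x=o_p(1)$, and \eqref{x} completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
If $v>n$, both rates exceed one and the claim is trivial. Otherwise, \eqref{weights} and \eqref{main} give
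\begin{equation}\label{modulus}
\E\sn{E_n}\le C(\kappa\alpha_n+\alpha_n^2)
\end{equation}
in the local setting, for every centre and radius. Define
\[
\Xi=\max_{b\in\{\pm\beta_{01},\dots,\pm\beta_{0d}\}}\ \sup_{\beta\in\cB}\frac{|E_n(\beta)-E_n(b)|}{\alpha_n^{1/2}(\alpha_n+\|\beta-b\|)^{3/2}} .
\]
Apply \eqref{modulus} on the shells $2^j\alpha_n\le\alpha_n+\|\beta-b\|<2^{j+1}\alpha_n$, $j\ge0$. This gives $\E\,\Xi\le C\sum_{j\ge0}2^{-j/2}\le C$.

Use the notation of the preceding proof, and suppose that $\epsilon\le1/(2\sqrt d)$. By Lemma \ref{smooth}, the gradient of $\beta\mapsto MV(O\beta)-MV(\beta)$ has norm at most $C\epsilon$ on the sphere. By Condition (2), the left side of \eqref{basic} is therefore at least $x^2/L-C\epsilon x$. Hence
\[
x^2/L\le C\epsilon x+C\,\Xi\,\alpha_n^{1/2}(\alpha_n+x+\epsilon)^{3/2}.
\]
If $x$ exceeds a sufficiently large constant multiple of $\alpha_n+\epsilon$, this implies $x\le C\,\Xi^2\alpha_n$. In either case,
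\[
\dist(\hat\beta_k,\beta_{0k})\le C\{\epsilon+(1+\Xi)^2\alpha_n\}.
\]
This bound is trivial when $\epsilon>1/(2\sqrt d)$. Induction on $k$ gives $\max_k\dist(\hat\beta_k,\beta_{0k})\le C(1+\Xi)^2\alpha_n$. Markov's inequality for $1+\Xi$ proves the claim.

For $\hat\beta_k^c$, take $E_n=MV_n^c-MV$. Lemma \ref{expansion} gives \eqref{modulus} with $\alpha_n^c$, and the rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
{\bf Part (a).} The unit ball of $\mathbb R^{p-1}$ contains a $c$-separated set $\mathcal T$ of $(s-1)$-sparse vectors with $\log|\mathcal T|\ge cv$. If $s-1>(p-1)/4$, this follows from a volume argument on $s-1$ fixed coordinates. Otherwise we use the sparse Varshamov--Gilbert bound (Massart, 2007, Lemma 4.10). It states that for $j\le m/4$ there are at least $\exp\{cj\log(m/j)\}$ binary vectors of length $m$ and weight $j$ at pairwise Hamming distance at least $j/2$. Take $j=s-1$ and $m=p-1$, and divide the vectors by $\sqrt j$.

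We may also assume that $|\mathcal T|\ge2^{24}$. If not, replace $\mathcal T$ by $2^{24}$ equally spaced points of a unit coordinate segment and decrease $c$.

For $\epsilon\le1/2$ and $t\in\mathcal T$, put $u_t=(\sqrt{1-\epsilon^2\|t\|^2},\epsilon t^\T)^\T$. These are $s$-sparse unit vectors with positive inner products. For $t\ne t'$,
\[
c\epsilon\le\dist(u_t,u_{t'})=\|u_t-u_{t'}\|\le3\epsilon .
\]
Draw independent uniform signs $\sigma_1,\dots,\sigma_R$ and set $P_r=P_{\sigma_r,u_t}$. Let $\Pi_t$ be the law of the sample, averaged over these signs. Since $|\psi|\le1/2$ and $|\psi'|\le(2\pi)^{-1/2}$, bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(P_{\sigma,u},P_{\sigma,u'})\le2\int\{\psi(u^\T x)-\psi(u'^\T x)\}^2\varphi_p(x)\,dx\le\|u-u'\|^2 .
\]

Given the labels, different classes are independent under $\Pi_t$. An observation that is alone in its class has law $N(0,I_p)$ for every $t$, so it contributes no divergence. By convexity, a class with $n_r\ge2$ contributes at most $9n_r\epsilon^2\le18\xi_r\epsilon^2$. Therefore $\mathrm{KL}(\Pi_t,\Pi_{t'})\le18N\epsilon^2$.

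Take $\epsilon=c'\min(1,\sqrt{v/N})$ with $c'$ small, and let $t$ be uniform on $\mathcal T$. By Fano's inequality, every rule for identifying $t$ errs with probability at least
\[
1-\frac{18N\epsilon^2+\log2}{\log|\mathcal T|}\ge\frac{11}{12}.
\]
Consequently $\dist(\tilde\beta,u_t)\ge c\epsilon/2$ with probability at least $11/12$.

Since $\E(1-\bar\sigma^2)=1-\sum_rp_r^2\ge1/3$, the event $\{1-\bar\sigma^2\ge1/6\}$ has probability at least $1/6$. On this event, Proposition \ref{index} and Section \ref{sec:props} show that the law is in $\cP(L_0)$ for an absolute $L_0$, with $\beta_{01}=\pm u_t$. The two events occur together with probability at least $1/12$. So some fixed $t$ and some fixed signs with $1-\bar\sigma^2\ge1/6$ satisfy the claim.

{\bf Part (b).} Write $R=6m+j$ with $0\le j<6$, and put $\nu=1/(8m+j)$. Let $\be_1,\be_2$ be the first two coordinate vectors, and let $u_\pm=\be_1\cos\vartheta\pm\be_2\sin\vartheta$ for a small absolute $\vartheta>0$. Take
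\begin{itemize}
\item $2m$ classes of probability $2\nu$, half with law $P_{1,u_+}$ and half with law $P_{-1,u_+}$;
\item $4m$ classes of probability $\nu$, half with law $P_{1,u_-}$ and half with law $P_{-1,u_-}$;
\item $j$ classes of probability $\nu$, with law $N(0,I_p)$.
\end{itemize}
Then $3/(4R)\le p_r\le2/R$ and $P=N(0,I_p)$. By \eqref{cdf}, a class with law $P_{\sigma,u}$ has $m_r^0(\beta)=\frac16-\sigma^2J(\beta^\T u)$ for unit $\beta$. Let $w_+$ and $w_-$ be the sums of the $w_r$ over the first and second groups. Then
\[
MV(\beta)=4m\nu\{J(\beta^\T u_+)+J(\beta^\T u_-)\},\qquad MV_w(\beta)=w_+J(\beta^\T u_+)+w_-J(\beta^\T u_-).
\]

We first check Condition (2). The even function $G(\beta)=J(\beta^\T u_+)+J(\beta^\T u_-)-2J(\beta^\T\be_1)$ has gradient and Hessian of norm at most $C\vartheta$ on the unit ball. Its gradient at $\be_1$ is parallel to $\be_1$, and $\be_1^\T(\beta-\be_1)=-\|\beta-\be_1\|^2/2$ for unit $\beta$. Thus $|G(\beta)-G(\be_1)|\le C\vartheta\,\dist^2(\beta,\be_1)$. Since $4m\nu\ge4/13$, Proposition \ref{index} gives Condition (2) with $\beta_{01}=\pm\be_1$ once $\vartheta$ is small. The law is therefore in $\cP(L_0)$ for an absolute $L_0$.

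Next, $\E\xi_r=np_r-1+(1-p_r)^n$ gives
\[
N(w_+-w_-)=2m\{1-2(1-\nu)^n+(1-2\nu)^n\}.
\]
The expression in braces is the probability that two given classes of probability $\nu$ are both occupied. Splitting the sample in two shows that it is at least $\{1-(1-\nu)^{\lfloor n/2\rfloor}\}^2\ge c\min(1,n/R)^2$. By \eqref{exi}, $N\asymp n\min(1,n/R)$. Hence
\[
c\tau\le w_+-w_-\le\Delta\le2\tau .
\]
Taylor's formula now gives, for unit $\beta$,
\[
|MV_w(\beta)-MV_w(\be_1)-a\,\beta^\T\be_2|\le C\|\beta-\be_1\|^2,\qquad a=(w_+-w_-)J'(\cos\vartheta)\sin\vartheta\asymp\tau .
\]
So there are absolute $c_1,c_2,c_3\in(0,1)$ with the following two properties. The vector $\beta'=\be_1\cos(c_1\tau)+\be_2\sin(c_1\tau)\in\cB_1$ satisfies $MV_w(\beta')\ge MV_w(\be_1)+2c_2\tau^2$. Every unit $\beta$ with $\|\beta-\be_1\|\le c_3\tau$ satisfies $MV_w(\beta)\le MV_w(\be_1)+c_2\tau^2$.

Suppose that $\|\hat\beta_1-\be_1\|\le c_3\tau$. Since $Q_n(\hat\beta_1)\ge Q_n(\beta')$, we must have $2\sn{Q_n-MV_w}\ge c_2\tau^2$ for the centre $\be_1$ and radius $\tau$. Put $\epsilon_n=\sqrt{v/N}+h^2+hR/n$. We may assume that $\epsilon_n\le\tau$, since otherwise the claim is trivial. By \eqref{main} and Markov's inequality, the event has probability at most $C(\tau\epsilon_n+\epsilon_n^2)/\tau^2\le C\epsilon_n/\tau$. The same argument applies at $-\be_1$.
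\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
All upper bounds follow from Theorem \ref{t2} and \eqref{facts}. In (b) we use $\Delta=0$. In (c) we use $\sum_rp_r(1-p_r)^{n-1}\le e^{-c_1(n-1)/R}\le n^{-1/2}$. The lower bounds in (b) and (c) follow from Theorem \ref{t3}(a) with equiprobable classes.

For necessity in (a), suppose that $\hat\beta_1$ is uniformly consistent. Part (b) gives $v(n+R)=o(n^2)$. Hence $v=o(n)$, and $v/N\to0$ for every choice of class probabilities. If $R/n$ stayed away from zero along a subsequence, Theorem \ref{t3}(b) would contradict consistency. Thus $R=o(n)$.

For the exact order in (a), note that $N\asymp n$. If $R/n\le C_1\sqrt{v/n}$, apply Theorem \ref{t3}(a). Otherwise, for $C_1$ and $n$ large enough, we have $R\ge6$ and the probability in Theorem \ref{t3}(b) is at most $1/2$.
\end{proof}

\end{document}
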